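# Uniformly Tight Bootstrap Distributions Are Sub-Gaussian: Variance Estimation for General Statistics

Claude

*Autonomous unpublished manuscript*

*Abstract:* We show that one bootstrap quantile controls the whole bootstrap tail. If the symmetric 95% percentile interval of an arbitrary statistic has half-length at most $r$ at every sample of size $n\ge10$, then its bootstrap distribution, and its sampling distribution under independence, are sub-Gaussian with scale a universal multiple of $r$. For the bootstrap distribution, the length need only be bounded along iterated resamples of the data, up to an explicit error term. It follows that the classical triangular array condition for bootstrap consistency, with a little extra integrability, already makes the untrimmed variance of $B_n$ replications consistent, provided $B_n\to\infty$ at most polynomially fast. No smoothness of the statistic is assumed. Under the same condition the reduced bootstrap, which keeps only the resamples whose number of distinct observations falls in a window, has the same limit as the ordinary bootstrap when the window comes within $O(\sqrt n)$ of $(1-1/e)n$. For suitable windows its exact variance is also consistent, if the estimator remains bounded in probability when some fixed fraction of the data, larger than $1/e$, is replaced.

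*Key words and phrases:* Bootstrap, breakdown point, concentration inequality, iterated bootstrap, reduced bootstrap, variance estimation.

## 1. Introduction

Consider a statistic $T_n=T_n(\mathbf X)$ of a random sample $\mathbf X=(X_1,\dots,X_n)$, normalized so that its fluctuations are of order one; typically $T_n=\sqrt n\,\theta_n$ for an estimator $\theta_n$. Let $\mathbf X^*$ be a bootstrap sample and $Z_n^*=T_n(\mathbf X^*)-T_n(\mathbf X)$. Most bootstrap theorems establish weak convergence of $Z_n^*$. Many applications report its standard deviation, and weak convergence does not justify this. Ghosh, Parr, Singh and Babu (1984) found that the bootstrap variance can diverge even for the sample median.

This gap has been closed for particular classes of statistics: quantiles (Ghosh, Parr, Singh and Babu (1984) and Babu (1986)), least squares (Gonçalves and White (2005)) and M-estimators (Kato (2011) and Cheng (2015)). One can also change the variance estimator by truncation (Shao (1992)). For general statistics, Hahn and Liao (2021) proved that weak convergence makes inference with the usual standard error valid but possibly conservative.

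Jiménez-Gamero, Muñoz-García and Pino-Mejías (2004), hereafter JMP, change the resampling instead. Their reduced bootstrap (RB) keeps a resample only if its number $\nu_n$ of distinct original observations satisfies $k_1\le\nu_n\le k_2$. For the median, they show that suitable choices preserve the limit distribution and repair the variance. They thereby confirm, for that statistic, the view of Rao, Pathak and Koltchinskii (1997) that randomness in $\nu_n$ is unnecessary and undesirable. It is natural to ask whether rare, extreme resamples are in general the only obstacle to variance consistency.

We show that they are, under the uniformity conditions traditionally used to prove weak convergence. Let $\rho_n(\mathbf x)$ be the half-length of the symmetric 95% percentile interval at the sample $\mathbf x$. Let $\mathbf X^0=\mathbf X$, and let $\mathbf X^{j+1}$ be a bootstrap sample from $\mathbf X^j$. Our main result is that, for a universal constant $C$, every statistic, every $n\ge10$, every $r>0$ and every integer $k\ge1$,
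$$P_*\{|Z_n^*|>Ckr\}\le e^{-k^2}+Ck^{14}\,P_*\Big\{\max_{0\le j\le Ck}\rho_n(\mathbf X^j)>r\Big\}.$$
Thus the bootstrap distribution can have a heavy tail only if the percentile interval becomes long at the data or at an iterated resample. The inequality yields consistency of Monte Carlo bootstrap moments under the triangular array condition A.1 below, for polynomially many replications. For estimators that resist replacement of more than a fraction $1/e$ of the data, it also yields consistency of the exact moments of a suitable RB. A companion bound treats plug-in estimators that are $\sqrt n$-consistent uniformly on neighborhoods of radius $O(n^{-1/2})$.

The reason is again the number of distinct observations. A resample omits about 37% of its parent, so an event that is rare for the resample can be likely only under a much rarer set of parents. Tail bounds therefore improve themselves under iteration.

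The closest model we know for this self-improvement is the inequality of Hoffmann-Jørgensen (1974) for sums. The exponential Efron–Stein inequalities of Boucheron, Lugosi and Massart (2003) apply to general statistics, but require control of a jackknife-type variance rather than a quantile. Maillard and Saumard (2026) give bootstrap concentration inequalities for suprema of empirical processes. Our entropy tool is Shearer's inequality (Chung, Graham, Frankl and Shearer (1986)), used as in Gavinsky, Lovett, Saks and Srinivasan (2015). Iterated resampling is the Wright–Fisher chain, whose loss of ancestors is classical (Kingman (1982)).

Section 2 states the conditions and Section 3 proves the tail inequalities. Sections 4 and 5 deal with the RB distribution and variance, with the ordinary bootstrap as a special case. Section 6 gives examples and limitations. Auxiliary lemmas are collected in the Appendix.

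## 2. The Iterated and the Reduced Bootstrap

Let $X_1,\dots,X_n$ be independent with law $F$ on a measurable space $\mathcal X$, with $n\ge10$, and let $T_n:\mathcal X^n\to\mathbb R$ be measurable. Write $F_{\mathbf x}$ for the empirical law of $\mathbf x$ and $Fh=\int h\,dF$.

Let $I_1,I_2,\dots$ be independent uniform random maps of $\{1,\dots,n\}$ into itself, independent of $\mathbf X$. Put $\mathbf X^0=\mathbf X$ and $X^j_i=X^{j-1}_{I_j(i)}$, so that $\mathbf X^*=\mathbf X^1$. We write $P_{\mathbf x}$ for the law of this chain started at $\mathbf x$, and $P_*=P_{\mathbf X}$. Let $S_j$ be the range of $I_1\circ\cdots\circ I_j$, and set
$$\nu_n=|S_1|,\qquad N_a=|I_1^{-1}(a)|,\qquad p_j=P(1\in S_j),\qquad q_j=P(1,2\in S_j).$$

Given integers $1\le k_1\le k_2\le n$, let $\alpha_n=P(k_1\le\nu_n\le k_2)$. The RB law $P_R$ is $P_*$ conditioned on $k_1\le\nu_n\le k_2$; this restricts $I_1$ only. The ordinary bootstrap is the case $k_1=1$, $k_2=n$. With $p=1-e^{-1}$, we consider the following windows.

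**Condition W.** For some constant $b$, $k_1\le np+b\sqrt n$ and $k_2\ge np-b\sqrt n$.

This includes Conditions C.1 and C.2 of JMP, and in particular the choice $k_1=k_2=\lfloor np\rfloor+1$.

Let $Q_n(\mathbf x)$ be the law of $T_n(\mathbf X^1)-T_n(\mathbf x)$ under $P_{\mathbf x}$, and define
$$\rho_n(\mathbf x)=\min\{r\ge0:P_{\mathbf x}(|T_n(\mathbf X^1)-T_n(\mathbf x)|>r)\le0.05\},$$
$$\eta_m(\mathbf x,r)=P_{\mathbf x}\Big\{\max_{0\le j\le m}\rho_n(\mathbf X^j)>r\Big\}.$$
We denote by $\beta$ the bounded Lipschitz distance between laws on $\mathbb R$, and by $J$ a fixed such law. A random sequence is *negligible* if it is $o_P(n^{-b})$ for every $b$. The positive constants $C$ and $c$ may change from line to line.

The next two conditions are versions of the uniformity conditions of Bickel and Freedman (1981) and Beran (1982, 1984).

**Condition A.1.** There are measurable functions $h_1,h_2,\dots$, with $F|h_l|^{1+\delta_l}<\infty$ for some $\delta_l>0$, such that $Q_n(\mathbf x_n)\Rightarrow J$ whenever $\mathbf x_n\in\mathcal X^n$ and $F_{\mathbf x_n}h_l\to Fh_l$ for every $l$.

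**Condition A.2.** $\mathcal X=\mathbb R^d$ and $T_n(\mathbf x)=\sqrt n\,\theta(F_{\mathbf x})$. For each $b$ there are $r$ and $m_0$ such that
$$P\{\sqrt m\,|\theta(\hat G_m)-\theta(G)|>r\}\le0.05$$
for all $m\ge m_0$ and all finitely supported $G$ with $\|G-F\|_\infty\le b/\sqrt m$. Here $\hat G_m$ is the empirical law of $m$ draws from $G$, and $\|\cdot\|_\infty$ is the Kolmogorov distance.

We use A.1 only through the following two properties. By Lemma 7.5, it implies both when W holds.

**Condition A.3.** For some $r>0$, $\eta_{\lfloor\log n\rfloor}(\mathbf X,r)$ is negligible.

**Condition A.4.** $P_*\{\beta(Q_n(\mathbf X^j),J)>\varepsilon\}=o_P(\alpha_n)$ for each fixed $j\ge0$ and $\varepsilon>0$.

None of these conditions involves a moment or a derivative of $T_n$.

## 3. A Tail Inequality

**Theorem 3.1.** *There is a universal integer $C$ such that, for all $n\ge10$, all $T_n$, all $\mathbf x\in\mathcal X^n$, all $r>0$ and all integers $k\ge1$,*
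$$P_{\mathbf x}\{|T_n(\mathbf X^1)-T_n(\mathbf x)|>Ckr\}\le e^{-k^2}+Ck^{14}\eta_{Ck}(\mathbf x,r).$$
*The same holds for statistics with values in a metric space, with distances in place of absolute differences.*

**Proof.** Write $d(\mathbf y,\mathbf z)$ for the distance between $T_n(\mathbf y)$ and $T_n(\mathbf z)$. Put $G_j(\mathbf y,t)=P_{\mathbf y}\{d(\mathbf y,\mathbf X^j)>t\}$, $G=G_1$ and $\eta_m(\mathbf y)=\eta_m(\mathbf y,r)$. The Markov property gives $E_{\mathbf y}\eta_m(\mathbf X^i)\le\eta_{m+i}(\mathbf y)$. By the triangle inequality, for $0<a<1$,
$$G(\mathbf y,u+v)\le P_{\mathbf y}\{G_j(\mathbf X^1,v)>1-a\}+P_{\mathbf y}\big[P\{d(\mathbf y,\mathbf X^{j+1})>u\mid\mathbf X^1\}\ge a\big].\tag{1}$$
Under $P_{\mathbf y}$ the coordinates of $\mathbf X^1$ are independent, and $\mathbf X^{j+1}$ uses only those in an independent set distributed as $S_j$. Hence Lemma 7.2(a) applies to the last term, with $\lambda=p_j$ and $\pi=G_{j+1}(\mathbf y,u)$.

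*Step 1: from 95% to any fixed level.* Take $j=1$, $a=0.95$ and $v=r$. The entropy of a Bernoulli(0.95) variable is less than $0.2<0.95\log1.24$, so $\mathrm{kl}(0.95,\pi)\ge-0.95\log(1.24\pi)$. Also $0.95/p_1\ge1.45$ by Lemma 7.1. Therefore
$$G(\mathbf y,u+r)\le\eta_1(\mathbf y)+\varphi(G_2(\mathbf y,u)),\qquad\varphi(\pi)=\min(1,1.24\pi)^{1.45}.$$
The function $\varphi$ is nondecreasing and 2-Lipschitz. Since $\varphi(0.1)<0.049$, it satisfies $\varphi(2\delta)\le0.98\delta$ for $\delta\le0.05$.

Put $t_0=r$ and $t_{m+1}=2t_m+r$. Using $G_2(\mathbf y,2t)\le G(\mathbf y,t)+E_{\mathbf y}G(\mathbf X^1,t)$, induction gives
$$G(\mathbf y,t_m)\le0.05(0.98)^m+5^m\eta_m(\mathbf y)\quad\text{for all }\mathbf y.\tag{2}$$
Let $\tau=e^{-8192}$ and $K=2052$. Fix a universal $m$ with $0.05(0.98)^m\le\tau$, and put $s=t_m\le2^{m+1}r$.

*Step 2: an improvement rule.* Let $H(k,D,l)$ be the statement
$$G(\mathbf y,s+K(i-1)s)\le\tau^i+D\eta_l(\mathbf y)\quad\text{for all }\mathbf y\text{ and }1\le i\le k.$$
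By (2), $H(1,5^m,m)$ holds. We claim that $H(k,D,l)$ implies
$$G(\mathbf y,Kks)\le\tau^{k/(32p_j)}+12(j+1)D\,\eta_{l+j+1}(\mathbf y)\tag{3}$$
whenever $1\le j\le512k$ and $p_j\le1/2$.

For $1\le h\le j+1$, let $Y_h$ count the $i\le k$ for which $d(\mathbf X^{h-1},\mathbf X^h)>s+K(i-1)s$. If $\sum Y_h<k/4$, the sum of these $j+1$ distances is at most $(j+1)s+Kks/4\le Kks/2$.

Let $Y_1',Y_2',\dots$ be independent geometric variables with $P(Y_h'\ge i)=\tau^i$, $i\ge0$. For nondecreasing $f$ with values in $[0,1]$, summation by parts and $H(k,D,l)$ give
$$E\{f(Y_h)\mid\mathbf X^0,\dots,\mathbf X^{h-1}\}\le Ef(Y_h')+D\eta_l(\mathbf X^{h-1}).$$
Replace $Y_h$ by $Y_h'$ one at a time, starting from the last. With $\zeta(\mathbf y)=(j+1)D\eta_{l+j}(\mathbf y)$, and since $E\tau^{-Y_h'/2}\le2$,
$$P_{\mathbf y}\Big\{\sum Y_h\ge k/4\Big\}\le\tau^{k/8}2^{513k}+\zeta(\mathbf y)\le\tfrac18\tau^{k/16}+\zeta(\mathbf y).$$
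This bounds both $G_j(\mathbf y,Kks/2)$ and $G_{j+1}(\mathbf y,Kks/2)$.

Now use (1) with $a=1/2$ and $u=v=Kks/2$. The first term is at most
$$P_{\mathbf y}\{\zeta(\mathbf X^1)>1/4\}\le4(j+1)D\eta_{l+j+1}(\mathbf y).$$
In the second, $4\pi\le\max\{\tau^{k/16},8\zeta(\mathbf y)\}$ and $1/(2p_j)\ge1$, so that term is at most $\tau^{k/(32p_j)}+8\zeta(\mathbf y)$. This proves (3).

*Step 3: exponential tails.* Suppose $n\ge128$ and take $j=512$. Then $p_j\le1/64$ by Lemma 7.1, and (3) shows that $H(k,D,l)$ implies $H(2k,6156D,l+513)$. As $6156<2^{13}$, the statement $H(k,5^m(2k)^{13},m+513k)$ holds for every $k$.

*Step 4: Gaussian tails.* Apply (3) once more, with $j=512k$. Now $p_j\le2/\min(128k,n)$, so
$$G(\mathbf y,Kks)\le\tau^{k\min(128k,n)/64}+Ck^{14}\eta_{Ck}(\mathbf y).$$
If $128k\le n$, the first term is at most $e^{-k^2}$. Otherwise it is at most $e^{-n^2}\le n^{-n}/2$. The left side is an integer multiple of $n^{-n}$, so in that case the first term can be dropped if the second is doubled. For $n<128$ the same argument applies directly to (2), because $\tau\le n^{-n}/2$. ∎

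A bound on $\rho_n$ at all samples also controls the statistic itself.

**Corollary 3.1.** *Let $n\ge10$, $r>0$ and $\rho_n(\mathbf x)\le r$ for all $\mathbf x$. Let $X_1,\dots,X_n$ be independent, not necessarily identically distributed, and let $M$ be a median of $T_n(\mathbf X)$. Then, with universal constants,*
$$P\{|T_n(\mathbf X)-M|>tr\}\le Ce^{-ct^2}\quad\text{for all }t>0.$$

**Proof.** Take $r=1$ and $M=0$, and write $T=T_n(\mathbf X)$. Theorem 3.1 gives $E_{\mathbf y}\exp|T_n(\mathbf X^1)-T_n(\mathbf y)|\le C$ for all $\mathbf y$. Hence, for some $C_1\ge1$,
$$P_{\mathbf y}\{|T_n(\mathbf X^j)-T_n(\mathbf y)|>C_1j\}\le e^{-j}/16.$$
For $j\le n$ we have $p_j\le5/j$. Lemma 7.2(a), applied to the event $|T_n(\mathbf X^j)|>u+C_1j$, gives
$$P(|T|>u+2C_1j)\le\{4P(|T|>u)+e^{-j}/4\}^{j/10}.$$
Lemma 7.2(b), applied to truncations of $T_n$, gives $ET^2\le C$. So $P(|T|>u_0)\le1/16$ for a universal $u_0$. Using the last display twice,
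$$P(|T|>u_0+4C_1j)\le(5\cdot2^{-j/10})^{j/10},\qquad1\le j\le n.$$
This proves the result for $t\le2n$.

If two samples differ in one coordinate, their resamples under the same map coincide with probability greater than $0.1$. Their values of $T_n$ thus differ by at most 2. Hence $|T|\le2n$. ∎

For plug-in statistics, one small resample can take the place of the iteration. The argument resembles the median-of-means device.

**Theorem 3.2.** *Suppose A.2 holds. For each $b\ge1$ there are $C$ and $c$ such that, for large $n$, on the event $\sqrt n\|F_{\mathbf X}-F\|_\infty\le b$,*
$$P_*\{|Z_n^*|>Ck\}\le Ce^{-ck^2},\qquad k=1,\dots,\lfloor\log n\rfloor.$$

**Proof.** Take $r$ from A.2, $m=\lfloor n/k^2\rfloor$ and $t=\sqrt{n/m}\in[k,2k]$. Kiefer (1961) proved that $P(\sqrt n\|\hat G_n-G\|_\infty>u)\le Ce^{-cu^2}$ for all laws $G$ on $\mathbb R^d$. Therefore
$$\delta:=P_*\{\sqrt m\|F_{\mathbf X^*}-F\|_\infty>b\}\le Ce^{-ck^2}.$$
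It suffices to consider $k$ so large that $\delta\le0.025$.

Let $\theta^{**}$ be computed from $m$ draws with replacement from $\mathbf X^*$. The event $\sqrt n|\theta^{**}-\theta(F_{\mathbf X})|>r+rt$ has $P_*$-probability at most $0.1+\delta\le1/8$. Given $\mathbf X^*$, it has probability at least $0.95$ if $|Z_n^*|>r+2rt$ and $\sqrt m\|F_{\mathbf X^*}-F\|_\infty\le b$. Lemma 7.2(a), with $\lambda=k^{-2}$, gives $P_*\{|Z_n^*|>5rk\}\le\delta+2^{-k^2/2}$. ∎

## 4. Consistency of the RB Distribution of a General Statistic

To condition on $\nu_n$ we need to know how $Z_n^*$ depends on the resample. The next theorem supplies this.

**Theorem 4.1.** *The following are equivalent.*

(i) *$\beta(Q_n(\mathbf X^j),J)\to0$ in probability for each fixed $j\ge0$.*

(ii) *$J=N(\mu,\sigma^2)$ with $\sigma\ge0$, and there are constants $c_n$ and functions $L_n(\mathbf x)=\sum_i\ell_n(x_i)$ such that*
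$$T_n(\mathbf X^j)=c_n+j\mu+L_n(\mathbf X^j)+o_P(1)\quad\text{for each }j\ge0,\tag{4}$$
*where $F\ell_n=0$, $nF\ell_n^2\to\sigma^2$ and $nF(\ell_n^21\{|\ell_n|>\varepsilon\})\to0$ for every $\varepsilon>0$.*

*In that case $T_n(\mathbf X)-c_n\Rightarrow N(0,\sigma^2)$.*

Statement (i) refers only to resampling, yet it determines the limiting sampling distribution up to location. Mammen (1992) characterized bootstrap consistency for linear statistics, and Fang and Santos (2019) did so for directionally differentiable functionals. Austern and Syrgkanis (2020) treat statistics with smooth approximations. Here linearity is a conclusion.

**Proof.** Put $V_j=\sum_i\ell_n^2(X_i^j)$. Under (ii), $V_0\to\sigma^2$ and $\max_i|\ell_n(X_i)|\to0$ in probability. Given the past, $V_{j+1}$ has mean $V_j$ and variance at most $V_j\max_i\ell_n^2(X_i)$, so each $V_j$ tends to $\sigma^2$. Also $EL_n^2(\mathbf X^j)\le(j+1)nF\ell_n^2$. The conditional variance $V_j-L_n^2(\mathbf X^j)/n$ of $L_n(\mathbf X^{j+1})$ thus tends to $\sigma^2$. Lindeberg's theorem gives (i) and the last assertion.

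Now assume (i). If $J((-r,r))>0.95$, then $E\eta_m(\mathbf X,r)\to0$ for each $m$. Theorem 3.1 gives $J\{z:|z|>Ckr\}\le e^{-k^2}$, so $J$ has a finite mean $\mu$ and variance $\sigma^2$.

Let $\xi_1,\xi_2,\dots$ be independent with the centered law $J$. Let $M_n$ be a median of $T_n(\mathbf X)$, and put $U_m=T_n(\mathbf X^m)-M_n-m\mu$. Replacing increments one at a time, starting from the last,
$$\beta\{\mathcal L(U_{m+i}-U_m\mid\mathbf X^m),\mathcal L(\xi_1+\cdots+\xi_i)\}\le\sum_{h=0}^{i-1}E\{\beta(Q_n(\mathbf X^{m+h}),J)\mid\mathbf X^m\}.\tag{5}$$
Let $f_K$ be truncation to $[-K,K]$. Lemma 7.2(b) gives $\limsup Ef_K^2(U_0)\le200(\mu^2+\sigma^2)$ for every $K$. So $U_0$ is tight and its weak limits have finite second moments.

We first obtain (4) with $F\ell_n=0$ and $nF\ell_n^2\to\sigma^2$. This amounts to showing that the infimum, over constants $c$ and centered $\ell$, of
$$|nF\ell^2-\sigma^2|+\sum_m2^{-m}E\min\{1,|U_m-c-L(\mathbf X^m)|\}$$
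tends to zero. We may therefore pass to a subsequence on which $U_0\Rightarrow Y_0$. By (5), the $U_m$ converge jointly to $Y_m=Y_0+\xi_1+\cdots+\xi_m$, with the $\xi_i$ independent of $Y_0$.

Fix $l$, $j$ and $K$. Let $W=f_K(U_{l+j})$ and $H_m=E(W\mid\mathbf X^m)$. By (5), the pairs $(U_m,H_m)$, $m\le l$, converge jointly to the pairs $(Y_m,E\{f_K(Y_{l+j})\mid Y_m\})$. As $K\to\infty$, the second entry tends to $Y_m$ in $L^2$. Lemmas 7.3 and 7.1 provide centered linear statistics $L$ with
$$\limsup_nE\{H_m-EW-L(\mathbf X^m)\}^2\le C_lj^{-2}\{EY_0^2+(l+j)\sigma^2\},\qquad m\le l.$$
The right side tends to zero as $j\to\infty$.

Choose $l$, then $j$, then $K$, and diagonalize. This gives (4). Since the $H_m$ are bounded for fixed $K$, it also gives
$$(n-1)F\ell_n^2=E\{L_n(\mathbf X^1)-L_n(\mathbf X)\}^2\to E(Y_1-Y_0)^2=\sigma^2.$$

It remains to prove Lindeberg's condition. The conditional law of $L_n(\mathbf X^1)-L_n(\mathbf X)$ converges in probability to that of $\xi_1$, and its second moment is at most $V_0$. Hence $P(V_0<\sigma^2-\varepsilon)\to0$. As $EV_0\to\sigma^2$, we get $V_0\to\sigma^2$ in probability.

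Thus $(Fe^{-\ell_n^2})^n\to e^{-\sigma^2}$, which gives $nF(\ell_n^2-1+e^{-\ell_n^2})\to0$. The function $z-1+e^{-z}$ is nonnegative, and is at least $c_\varepsilon z$ for $z\ge\varepsilon^2$. Lindeberg's condition follows. The first paragraph of the proof then identifies $J$ as $N(\mu,\sigma^2)$. ∎

**Theorem 4.2.** *If W and A.4 hold, in particular if W and A.1 hold, then the RB distribution of $Z_n^*$ converges weakly to $J$ in probability.*

**Proof.** Condition A.4 implies (i) of Theorem 4.1. Let $R_j$ be the remainder in (4). We work under the joint law of $\mathbf X$ and the maps, conditioned on $k_1\le\nu_n\le k_2$. The maps remain independent of $\mathbf X$, whose law is unchanged. In probability, $R_0\to0$, and $R_7\to0$ by Lemma 7.4(b). By A.4, $\beta(Q_n(\mathbf X^j),J)\to0$ in probability under this law too.

By (5), the conditional law given $\mathbf X^1$ of
$$L_n(\mathbf X^7)-L_n(\mathbf X^1)=T_n(\mathbf X^7)-T_n(\mathbf X^1)-6\mu+R_1-R_7$$
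is at distance $o_P(1)$ from $N(R_1,6\sigma^2)$. This conditional law has mean zero. Its second moment is $O_P(1)$, having expectation at most $6nF\ell_n^2$. Centered laws with bounded second moments are tight and have only centered limits, so $R_1\to0$ in probability. Therefore
$$Z_n^*=\mu+\sum_a(N_a-1)z_a+o_P(1),\qquad z_a=\ell_n(X_a)-L_n(\mathbf X)/n,$$
where $\sum z_a^2\to\sigma^2$ and $\sum|z_a|^3\to0$ in probability.

Without conditioning, $n^{-1}\sum|N_a-1|^q$ has variance $O(1/n)$ for $q=2,3$, by the Efron–Stein inequality. Since $\alpha_n\ge cn^{-1/2}$, Chebyshev's inequality shows that, after conditioning, $n^{-1}\sum(N_a-1)^2\to1$ in probability and $n^{-1}\sum|N_a-1|^3=O_P(1)$.

As in Mason and Newton (1992), condition on $\mathbf X$ and on the unordered $N_a$. By exchangeability, $\sum(N_a-1)z_a$ is then a centered permutation statistic with variance
$$s_n^2=(n-1)^{-1}\sum(N_a-1)^2\sum z_a^2\to\sigma^2.$$
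This settles the case $\sigma=0$. If $\sigma>0$, Bolthausen's (1984) theorem bounds its Kolmogorov distance from $N(0,s_n^2)$ by $Cs_n^{-3}n^{-1}\sum|N_a-1|^3\sum|z_a|^3=o_P(1)$. ∎

## 5. Consistency of the RB Variance of a General Statistic

**Theorem 5.1.** *Suppose the RB distribution of $Z_n^*$ converges weakly to $J$ in probability. Assume either A.3 and W, or A.2 and $\liminf\alpha_n>0$. Then $J$ has moments of all orders, and for each integer $q\ge1$ the following hold.*

(a) *Let $Z^*_{n,1},\dots,Z^*_{n,B_n}$ be conditionally independent RB replications, where $B_n\to\infty$ and $B_n=O(n^b)$ for some $b$. Then $B_n^{-1}\sum_i(Z_{n,i}^*)^q\to\int z^q\,dJ$ in probability.*

(b) *If the maximum of $|Z_n^*|$ over the retained resamples is $O_P(n^b)$ for some $b$, then $E_R(Z_n^*)^q\to\int z^q\,dJ$ in probability.*

**Proof.** Let $\kappa=\lfloor(\log n)^{3/4}\rfloor$. We claim that, for a negligible sequence $\varepsilon_n$,
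$$P_R\{|Z_n^*|>Ck\}\le Ce^{-ck^2}+\varepsilon_n,\qquad1\le k\le\kappa.\tag{6}$$
Under A.2 this follows from Theorem 3.2 and $P_R\le P_*/\alpha_n$, on an event whose probability can be made arbitrarily close to one. It suffices to argue on that event.

Under A.3, note that $P_{\mathbf y}\{|T_n(\mathbf X^6)-T_n(\mathbf y)|>6r\}\le0.3+\eta_5(\mathbf y,r)$. Consequently
$$P_R\{|Z_n^*|>u+6r\}\le P_R\{\eta_5(\mathbf X^1,r)>0.2\}+2P_R\{|T_n(\mathbf X^7)-T_n(\mathbf X)|>u\}.$$
The first term is at most $5\eta_6(\mathbf X,r)/\alpha_n$, which is negligible.

Take $u=7C_0kr$, where $C_0$ is the constant of Theorem 3.1. Apply Lemma 7.4(b), and then that theorem to each of the seven increments. The second term is at most
$$Ce^{-k^2}+C\kappa^{14}\eta_{C_0\kappa+6}(\mathbf X,r)+2e^{-cn}.$$
Since $C_0\kappa+6\le\log n$ for large $n$, (6) follows.

Put $\tilde Z=Z_n^*1\{|Z_n^*|\le C\kappa\}$. By (6), $P_R(\tilde Z\ne Z_n^*)$ is negligible, and for every $q$,
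$$E_R|\tilde Z|^q\le C_q+(C\kappa)^q\varepsilon_n=C_q+o_P(1).$$
Together with weak convergence, these bounds show that $J$ has all moments and that $E_R\tilde Z^q\to\int z^q\,dJ$ in probability.

In (b), the truncation changes the moment by at most $O_P(n^{bq})P_R(\tilde Z\ne Z_n^*)=o_P(1)$. In (a), with probability tending to one no replication is truncated. The average of the truncated powers has conditional variance $O_P(1/B_n)$, which proves (a). ∎

The hypothesis in (b) is where discarding resamples helps. For $0<\gamma<1$, let $D_n(\gamma)$ be the supremum of $|T_n(\mathbf y)-T_n(\mathbf X)|$ over all $\mathbf y$ obtained by replacing at most $\gamma n$ observations and reordering. We say that $T_n$ *resists the fraction $\gamma$* if $D_n(\gamma)=O_P(n^b)$, in outer probability, for some $b$. For $T_n=\sqrt n\,\theta_n$, this holds if the largest change in $\theta_n$ under such replacement is bounded in probability.

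**Corollary 5.1.** *Assume W and A.1, or more generally W, A.3 and A.4. Let $\sigma^2$ be the variance of $J$. Then $T_n(\mathbf X)-c_n\Rightarrow N(0,\sigma^2)$ for some constants $c_n$, and the following hold.*

(a) *The sample variance of $B_n$ RB replications tends to $\sigma^2$ in probability if $B_n\to\infty$ at most polynomially fast. This includes the ordinary bootstrap.*

(b) *If $T_n$ resists a fraction $\gamma>1/e$ and $k_1\ge(1-\gamma)n$, then the exact RB variance tends to $\sigma^2$ in probability.*

**Proof.** Combine Theorems 4.1, 4.2 and 5.1. In (b), every retained resample satisfies $|Z_n^*|\le D_n(\gamma)$. ∎

Since $\gamma>1/e$, the requirement on $k_1$ is compatible with W. One may take $k_1=\lceil(1-\gamma)n\rceil$ and $k_2=n$, or fix $\nu_n$ at $\lfloor np\rfloor+1$.

## 6. Examples and Limitations

*Estimators without moments.* Let $T_n=\sqrt n\,g(F_{\mathbf X}h)$, where $h$ is vector valued with $F|h|^{2+2\delta}<\infty$ for some $\delta>0$. Let $g$ be measurable and continuously differentiable near $Fh$. Lyapunov's theorem and the delta method give A.1, using the entries of $h$ and $hh'$ and the function $|h|^{2+\delta}$. This covers ratio and instrumental variable estimators, which may have no finite mean.

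*The median.* By Kiefer's inequality, A.2 holds whenever $|\theta(G)-\theta(F)|\le C\|G-F\|_\infty$ for $G$ near $F$. The median has this property when $F$ has a positive derivative there, and it resists every $\gamma<1/2$. So Theorem 5.1 applies to it when $\liminf\alpha_n>0$, the required weak convergence being proved by JMP under their condition (4). The example of Ghosh, Parr, Singh and Babu (1984) shows that the extra hypothesis in Theorem 5.1(b) cannot be omitted.

*The Gaussian order is optimal.* For $T_n=n^{-1/2}\sum x_i$ on $\{0,1\}^n$, Chebyshev's inequality gives $\rho_n\le\sqrt5$ everywhere. At balanced samples the bootstrap distribution has a nondegenerate normal limit.

*The level must exceed $1-1/e$.* Let $T_n=M\max_ix_i$ on $\{0,1\}^n$, with $M$ arbitrarily large. At every sample, $Z_n^*=0$ with probability at least $1-1/e$. If exactly one $x_i$ equals 1, then $|Z_n^*|=M$ with probability greater than $1/3$. So Theorem 3.1 fails if 95% is replaced by any level up to $1-1/e$. We do not know the critical level, and we have not tried to make the constants small.

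*Some uniformity is needed.* Let $F$ be uniform on $[0,1]$ and $T_n=\sqrt n\,\bar x+n1\{x_1=x_2\}$. Statement (i) of Theorem 4.1 holds and $|Z_n^*|=O(n)$, but the bootstrap variance is of order $n$. Hence Theorem 5.1 is false if both A.2 and A.3 are dropped.

Finally, W excludes the drifting windows in Conditions C.3 and C.4 of JMP. We make no claim about those for general statistics.

## Appendix

Write $\mathrm{kl}(a,\pi)=a\log(a/\pi)+(1-a)\log\{(1-a)/(1-\pi)\}$, and let $\|\cdot\|$ be the $L^2$ norm.

**Lemma 7.1.** *We have $p_1<0.652$ and $p_j\le4/(j+4)+1/n$. Moreover $P(|S_j|>np_j+t)\le\exp\{-2t^2/(jn)\}$, and $\limsup_nq_j\le16/j^2$ for fixed $j$.*

**Proof.** First, $p_1=1-(1-1/n)^n\le1-0.9^{10}$. The image of $s$ points under a uniform map has expected size
$$sE(1+V)^{-1}\le s\{1-P(V\ge1)/2\}\le s-s(s-1)/(4n),$$
where $V$ is binomial with parameters $s-1$ and $1/n$. By Jensen's inequality, $z_j=p_j-1/n$ satisfies $z_{j+1}\le z_j-z_j^2/4$. Hence $1/z_{j+1}\ge1/z_j+1/4$, and $z_0<1$ gives the bound on $p_j$.

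Changing one of the $jn$ values of the maps changes $|S_j|$ by at most one. The tail bound is thus the bounded differences inequality (McDiarmid (1989)). The last claim follows from it and $q_j\le E|S_j|^2/n^2$. ∎

**Lemma 7.2.** *Let $\mathbf Y=(Y_1,\dots,Y_n)$ have independent coordinates.*

(a) *Let $R$ be independent of $\mathbf Y$, and let $S=S(R)$ be a set of indices with $P(i\in S)\le\lambda$ for all $i$. Let $A$ be an event determined by $R$ and $(Y_i)_{i\in S}$, with $P(A)=\pi$. If $\pi\le a$, then*
$$P\{P(A\mid\mathbf Y)\ge a\}\le\exp\{-\mathrm{kl}(a,\pi)/\lambda\}.$$
*For every $\pi$, $P\{P(A\mid\mathbf Y)\ge1/2\}\le\min(1,4\pi)^{1/(2\lambda)}$.*

(b) *If $U$ is bounded, zero is a median of $U(\mathbf Y)$, and $\mathbf Y^*$ is a bootstrap sample from $\mathbf Y$, then $EU^2(\mathbf Y)\le200E\{U(\mathbf Y^*)-U(\mathbf Y)\}^2$.*

**Proof.** (a) Let $b>0$ be the probability to be bounded. Let $P'$ be the law of $\mathbf Y$ conditioned on that event, so its relative entropy is $\log(1/b)$. By the chain rule this equals $\sum h_i$, where $h_i\ge0$ is the conditional relative entropy of coordinate $i$ given the preceding ones.

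The reference law is a product, so by convexity, conditioning on fewer coordinates can only decrease $h_i$. The marginal of $P'$ on $S$ therefore has relative entropy at most $\sum_{i\in S}h_i$. Under $P'$, with the law of $R$ unchanged, $A$ has probability at least $a$. Averaging over $R$ and using the data processing inequality gives $\mathrm{kl}(a,\pi)\le\lambda\log(1/b)$. The second bound follows from $\mathrm{kl}(1/2,\pi)\ge-\frac12\log(4\pi)$.

(b) We argue as in Dembo, Kagan and Shepp (2001). For a fixed resampling map, let $W_B$ be the Hoeffding components of $W=U(\mathbf Y^*)$ as a function of $\mathbf Y$. Then $W_B=0$ unless $B$ lies in the range of the map. By Cauchy–Schwarz, $\|E(W_B\mid\mathbf Y)\|^2\le p_1\|W_B\|^2$ for $B\ne\emptyset$. Hence $\mathrm{var}\,E(W\mid\mathbf Y)\le p_1\mathrm{var}\,W$.

With $s^2=\mathrm{var}\,U(\mathbf Y)$ and $\delta=\|W-U(\mathbf Y)\|$, this gives $s\le\delta+\sqrt{p_1}(s+\delta)$, so $s\le10\delta$. The mean is within $s$ of any median, which completes the proof. ∎

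**Lemma 7.3.** *Let $W=w(\mathbf X^{l+j})$ be bounded, with $l,j\ge1$, and let $H_m=E(W\mid\mathbf X^m)$. There is a bounded $\ell$ with $F\ell=0$ such that $L(\mathbf x)=\sum_i\ell(x_i)$ satisfies*
$$\|H_m-EW-L(\mathbf X^m)\|^2\le C_l\,q_j\,\mathrm{var}\,W,\qquad0\le m\le l,$$
*where $C_l$ depends only on $l$.*

**Proof.** Assume $EW=0$. Write $I=I_1$, and let $S$ be the range of $I_2\circ\cdots\circ I_{l+j}$. It contains a given pair with probability at most $q_j$. Take Hoeffding decompositions jointly in $(X_a)$ and $(I(i))$, indexed by sets $A$ and $B$ respectively. The components of $H_1$ are those of $W$ averaged over the later maps.

A component $W_{A,B}$ vanishes unless $B\subset S$. By Cauchy–Schwarz, the components of $H_1$ with $|B|\ge2$ have total squared norm at most $q_j\|W\|^2$.

Next fix $A$ containing two distinct indices $a$ and $b$. Let $W_A=\sum_BW_{A,B}$, which vanishes unless $a,b\in I(S)$. Let $V_A$ be the sum of the $(A,B)$ components of $H_1$ over $|B|\le1$. Since $H_1$ is a symmetric function of $\mathbf X^1$,
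$$V_A=v+\sum_iu(I(i)),$$
where $v$ and $u$ depend on $\mathbf X$ and $\sum_hu(h)=0$.

Given $\mathbf X$, the second moment of $V_A$ is $v^2+\sum_hu^2(h)$. Given also $I(i)=a$ and $I(i')=b$, it is at most
$$\{v+u(a)+u(b)\}^2+\sum_hu^2(h)\le4\Big\{v^2+\sum_hu^2(h)\Big\}.$$
Summing over $i\ne i'$ in $S$ gives $E[V_A^21\{a,b\in I(S)\}]\le4q_j\|V_A\|^2$. As $\|V_A\|^2=E(W_AV_A)$, Cauchy–Schwarz yields $\|V_A\|^2\le4q_j\|W_A\|^2$.

The remaining components have $|A|\le1$ and $|B|\le1$. Now $H_1$ is invariant under simultaneous relabeling of the observations and of the values of $I$. So the $(\emptyset,\{i\})$ components vanish, and the $(\{a\},\{i\})$ components have the form $\ell(X_a)(1\{I(i)=a\}-1/n)$. Thus
$$H_1=\sum_a\{\ell_0(X_a)+(N_a-1)\ell(X_a)\}+\Delta,\qquad\|\Delta\|^2\le5q_j\|W\|^2,$$
with $\ell_0$ and $\ell$ bounded and centered.

When $N_a=0$, $H_1$ does not depend on $X_a$. On that event $(\ell-\ell_0)(X_a)=\Delta_{\{a\}}$, the part of $\Delta$ with $A=\{a\}$. Since $P(N_a=0)\ge1/4$, summing over $a$ gives $nF(\ell-\ell_0)^2\le4\|\Delta\|^2$. Therefore
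$$\|H_1-L(\mathbf X^1)\|^2\le9\|\Delta\|^2\le45q_j\|W\|^2.$$
Conditioning on $\mathbf X$ gives the same bound for $m=0$.

For $1\le m<l$, apply what has been proved conditionally on $\mathbf X^{m-1}$, with $\mathbf X^m$ as the sample. We obtain a function $L'(\mathbf x)=c'+\sum\ell'(x_i)$ that approximates $H_m$ at $\mathbf X^m$ and $H_{m+1}$ at $\mathbf X^{m+1}$. After averaging, both errors have norm at most $\varepsilon=(45q_j)^{1/2}\|W\|$.

For $\Lambda=L'-L$, a direct computation gives $\|\Lambda(\mathbf X^{m+1})\|^2\le2\|\Lambda(\mathbf X^m)\|^2$. Hence
$$\|H_{m+1}-L(\mathbf X^{m+1})\|\le\varepsilon+\sqrt2\{\varepsilon+\|H_m-L(\mathbf X^m)\|\},$$
and induction finishes the proof. ∎

**Lemma 7.4.** *Under W, for large $n$:* (a) *$\alpha_n\ge c\min\{1,(k_2-k_1+1)/\sqrt n\}$;* (b) *for every $\mathbf X$ and every set $E$, $P_R(\mathbf X^7\in E)\le CP_*(\mathbf X^7\in E)+e^{-cn}$.*

**Proof.** By the local limit theorem (JMP, Lemma 7.1(a) and (11)), $\sqrt nP(\nu_n=k)$ differs by $o(1)$, uniformly in $k$, from the $N(0,e^{-1}-2e^{-2})$ density at $(k-np)/\sqrt n$. This gives (a).

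For (b), we first show that, for every fixed $S$ with $|S|\le n/2$,
$$P\{k_1\le\nu_n\le k_2\mid I_1(i),\ i\in S\}\le C\alpha_n.\tag{7}$$
By (a), only windows of length less than $\sqrt n$ need attention. It then suffices to bound the conditional probability of $\nu_n=k$ by $C/\sqrt n$ for $0.6n\le k\le0.7n$.

Draw the remaining indices one at a time, continuing indefinitely. Let $V$ be the number of further draws needed to reach $k+1$ distinct values. Conditionally,
$$(1-k/n)P(\nu_n=k)=P(V=n-|S|+1).$$
The variable $V$ is a sum of independent geometric variables, at least $0.1n-1$ of which have all atoms at most $1/2$. By the Kolmogorov–Rogozin inequality (see Esseen (1966)), an independent integer-valued sum with $m$ such terms has all atoms at most $C/\sqrt m$. This proves (7).

Given $I_2,\dots,I_7$, the sample $\mathbf X^7$ depends on $I_1$ only through its restriction to a set distributed as $S_6$. By Lemma 7.1, that set has more than $n/2$ elements with probability at most $e^{-cn}$. Otherwise, by (7) and Bayes' formula, the restriction has density at most $C$ under $P_R$ with respect to $P_*$. ∎

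**Lemma 7.5.** *Condition A.1 implies A.3. Together with W, it implies A.4.*

**Proof.** For each $\varepsilon>0$ there is an $l_0$ such that $\beta(Q_n(\mathbf x),J)\le\varepsilon$ whenever $n\ge l_0$ and $\max_{l\le l_0}|F_{\mathbf x}h_l-Fh_l|\le1/l_0$. Otherwise a subsequence of offending samples, completed by samples obeying the strong law, would contradict A.1. For small $\varepsilon$ and large $r$, the inequality $\beta(Q_n(\mathbf x),J)\le\varepsilon$ implies $\rho_n(\mathbf x)\le r$.

In view of Lemma 7.4(a), it suffices to show that
$$P_*\Big\{\max_{j\le\log n}|F_{\mathbf X^j}h-Fh|>\gamma\Big\}$$
is negligible for $0<\gamma\le1$ and $h\ge0$ with $Fh^{1+\delta}<\infty$. We have $F_{\mathbf X}h\to Fh$ almost surely, and $M=1+\max_ih(X_i)=O_P(n^{1/(1+\delta)})$. As long as $F_{\mathbf X^j}h\le Fh+1$, Bernstein's inequality bounds the conditional probability of
$$|F_{\mathbf X^{j+1}}h-F_{\mathbf X^j}h|>\gamma/(2\log n)$$
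by $2\exp\{-cn/(M\log^2n)\}$. The sum of these bounds over $j\le\log n$ is negligible. ∎
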